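# Multi-penalty regularization under several source conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares learning with bounded outputs when the regression function satisfies a general source condition for each of several bounded Mercer kernels. The index functions have qualification at most one, and no commutativity or link condition is imposed on the integral operators. We construct a multi-penalty scheme from $m$ labeled and $n$ unlabeled inputs. Its error is governed by the dimension of an approximate intersection of the source sets, with a tolerance that is an explicit function of $n$. For index functions vanishing at zero, no algorithm can reduce this tolerance in the worst case, apart from constants and a factor $\log n$ in the number of unlabeled inputs. Under Hölder source conditions and polynomial bounds on the eigenvalues and on the dimension of the intersection, we obtain the minimax rate for all $n\ge m$, up to the same factor. If the exponents are at least $1/2$ and the exact intersection has a smaller capacity exponent than each source set, this rate improves by a power of $m$ on the worst-case rate of every method based on one kernel, already for $n=m$. We also give a parameter choice rule that needs no knowledge of the source conditions.

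**Keywords:** Learning theory; Multi-penalty regularization; General source condition; Unlabeled data; Minimax rate

## 1. Introduction

Let $\{(x_i,y_i)\}_{i=1}^m$ be independent observations of an input and a real output, from which the regression function $f_\rho$ is to be recovered. Kernel methods stabilize this problem with a penalty. Their accuracy depends on a source condition, which measures the smoothness of $f_\rho$ through the integral operator of the kernel. For one kernel and one source condition, optimal rates are known in considerable generality [3,5,6].

Often several pieces of prior information are available. Multi-penalty regularization assigns a penalty to each of them [12], and in learning the additional penalties are commonly computed from unlabeled inputs [4]. Abhishake and Sivananthan [1] analyzed such a scheme under a general source condition. In their experiments two penalties do clearly better than one, but their theorems give single-penalty rates, as do the later bounds in [8]. These analyses assume smoothness with respect to one operator only. They leave open what can be gained when $f_\rho$ is smooth with respect to several operators, and how many unlabeled inputs the gain requires.

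The closest earlier work concerns co-regularization [16]. Rosenberg and Bartlett [15] and Sindhwani and Rosenberg [17] showed that agreement on unlabeled inputs reduces the Rademacher complexity. Kakade and Foster [11] bounded the risk of two-view linear regression through the canonical correlations, treated as known. Balcan and Blum [2] gave general sample size bounds for classification under compatibility assumptions. Juditsky and Nemirovski [10] treated known intersections of ellipsoids in a Gaussian model, and Zhai et al. [22] estimated spectral transforms of one kernel from unlabeled data. In our problem the source sets depend on the unknown marginal distribution, and an arbitrarily small change of it can alter the dimension of their intersection. We are not aware of earlier minimax rates for this problem.

In this paper we consider bounded outputs, bounded kernels and index functions of qualification at most one. We introduce the joint dimension $\mathcal D(\eta,\theta)$, which counts the directions that all source sets share at amplitude $\eta$, up to an angle $\theta$. Our scheme reaches squared error of order $\eta^2$ with about $\mathcal D(\eta,\theta)/\eta^2$ labels, provided that the angle $\theta$ resolved by the unlabeled inputs is below a fixed constant. We compute this angle and show that its order is optimal in the worst case, up to a logarithmic factor in $n$.

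For instance, suppose that at least two Hölder source conditions hold with exponent $r\in(0,1]$, that the eigenvalues are at most $i^{-b}$ with $b>1$, and that $\mathcal D(\eta,\theta)\le\eta^{-p_0}+\eta^{-p}\theta^q$. Here $p=1/(rb)$, $0\le p_0\le p$ and $q>0$. Put $s=\min\{r,1/2\}$. For $n\ge m$ the minimax squared error is then of order
$$m^{-\frac2{2+p_0}}+\min\Big\{m^{-\frac2{2+p}},\ (m\,n^{qs})^{-\frac{2}{2+p+qs/r}}\Big\},$$
with $n/\log n$ in place of $n$ in the upper bound. The first term is the rate for the exact intersection, and $m^{-2/(2+p)}$ is the single-penalty rate. Between them, the two sample sizes enter only through the product $m\,n^{qs}$.

Section 2 fixes the setting and defines the scheme. Section 3 contains the error estimate and an application to multi-view learning. Section 4 gives the parameter choice rule. Section 5 proves the lower bounds and derives the minimax rates, both in $\mathscr L^2_{\rho_X}$ and in the kernel norms.

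## 2. Learning from examples

Let $X$ be a compact metric space and $\rho$ a probability measure on $X\times[-1,1]$, with marginal $\rho_X$ and regression function $f_\rho$. We write $\|\cdot\|_\rho$ and $\operatorname{dist}$ for the norm and the distance in $\mathscr L^2_{\rho_X}$. The generalization error $\mathcal E(f)=\int(f(x)-y)^2d\rho$ satisfies $\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|_\rho^2$.

The data are an i.i.d. sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ from $\rho$ and an independent i.i.d. sample $\mathbf u=(u_1,\dots,u_n)$ from $\rho_X$, with $n\ge2$. We equip $\mathbb R^n$ with the inner product $\langle v,w\rangle_n=\frac1n\sum_av_aw_a$. For a function $f$ we put $\mathbf f=(f(u_a))_{a=1}^n$.

Let $K_1,\dots,K_J$ be Mercer kernels with $K_j(x,x)\le1$. Denote their reproducing kernel Hilbert spaces by $(\mathcal H_j,\|\cdot\|_j)$, and put $K_{j,x}=K_j(x,\cdot)$. Let $I_j:\mathcal H_j\to\mathscr L^2_{\rho_X}$ be the inclusion and $S_j:\mathcal H_j\to\mathbb R^n$ the sampling operator at $\mathbf u$. We use the operators
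$$L_j=I_jI_j^*,\qquad T_j=I_j^*I_j,\qquad \hat L_j=S_jS_j^*,\qquad \hat T_j=S_j^*S_j .$$
Thus $L_j$ is the integral operator of $K_j$, with eigenvalues $\mu_{j,1}\ge\mu_{j,2}\ge\cdots$, and $\hat L_j$ is the Gram matrix divided by $n$. All four operators have trace at most one.

**Definition 2.1.** An index function is a positive function $\phi$ on $(0,\infty)$ such that $\phi(t)$ and $t/\phi(t)$ are nondecreasing. We put $\phi(0)=\phi(0+)$. The source sets of the index functions $\phi_1,\dots,\phi_J$ are
$$\Omega_j=\{\phi_j(L_j)g:\ \|g\|_\rho\le1\}.$$

These are the monotonicity assumptions of [1, Theorem 3.3(i)], with the radius absorbed into $\phi_j$. They imply that $\phi_j$ is continuous and subadditive. We allow $\phi_j(0)>0$, which describes a prior that holds only approximately. Our smoothness assumption is
$$f_\rho\in\Omega_1\cap\dots\cap\Omega_J. \tag{1}$$

**Definition 2.2.** For $\eta>0$ and $0\le\theta\le1/2$, the joint dimension $\mathcal D(\eta,\theta)$ is the largest dimension of a subspace $V\subset\mathscr L^2_{\rho_X}$ such that
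$$\operatorname{dist}(f,\Omega_j)\le\theta\eta\qquad\text{for all } j \text{ and all } f\in V\text{ with }\|f\|_\rho\le\eta .$$

The joint dimension is nonincreasing in $\eta$ and nondecreasing in $\theta$. If $\phi_j(0)<\eta/2$, then
$$\mathcal D(\eta,\theta)\le\#\{i:\ \phi_j(\mu_{j,i})\ge\eta/2\}. \tag{2}$$
Indeed, a subspace of larger dimension contains a function of norm $\eta$ orthogonal to the corresponding eigenfunctions. Its distance from $\Omega_j$ exceeds $\eta/2$.

**Definition 2.3.** The resolution at amplitude $\eta>0$ and level $\sigma>0$ is
$$\Theta(\eta,\sigma)=\max_{j}\ \sup_{t\ge\sigma}\ \sqrt{\frac\sigma t}\,\min\Big\{1,\frac{\phi_j(t)}\eta\Big\}. \tag{3}$$

For $\phi_j(t)=t^{r_j}$ with $0<r_j\le1$, this becomes
$$\Theta(\eta,\sigma)=\min\Big\{1,\ \max_j\big(\sigma\eta^{-1/r_j}\big)^{s_j}\Big\},\qquad s_j=\min\{r_j,1/2\}. \tag{4}$$

We now define the scheme. Each source condition contributes one quadratic penalty on the values at the unlabeled inputs, and we add these penalties:
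$$P=\sum_{j=1}^J\phi_j(\hat L_j+\tau)^{-2},\qquad \tau=\frac{40\log n}{n}. \tag{5}$$
The matrix $P$ takes the place that the graph Laplacian has in [1,4]. For an integer $k\ge0$, let $U_k\subset\mathbb R^n$ be spanned by eigenvectors for the $k$ smallest eigenvalues of $P$. Ties are broken measurably, and $U_k=\mathbb R^n$ if $k\ge n$. Vectors are extended to functions by
$$R_j=S_j^*(\hat L_j+\tau)^{-1}=(\hat T_j+\tau)^{-1}S_j^*,$$
and our hypothesis space is $W_k=R_1U_k$. The prediction at $x$ is
$$f_{\mathbf z,k}(x)=h_x(x),\qquad h_x\in\arg\min_{h\in W_k}\Big\{\sum_{i=1}^m(h(x_i)-y_i)^2+2h(x)^2\Big\}. \tag{6}$$
The value $h_x(x)$ is unique. A penalty at the prediction point is used for extrapolation in [1, Section 5], and it also appears in the forecaster of Vovk [21].

## 3. Convergence analysis

We first compare the source sets with their empirical counterparts. We then bound the number of small eigenvalues of $P$, and finally estimate the error caused by the labels. The first proposition is a form of Peetre's interpolation theorem [14].

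**Proposition 3.1.** *Let $A$ and $B$ be bounded, positive, boundedly invertible operators on Hilbert spaces $H$ and $H'$. If $Q:H\to H'$ satisfies $\|Q\|\le c$ and $\|B^{-1}QA\|\le c$, then $\|\phi(B)^{-1}Q\phi(A)\|\le2c$ for every index function $\phi$.*

**Proof.** The function $\psi(u)=\phi(u^{-1/2})^{-2}$ is nondecreasing, and $\psi(u)/u$ is nonincreasing. Hence its least concave majorant lies between $\psi$ and $2\psi$. This majorant has the form
$$\alpha+\beta u+\int_0^\infty\min\{1,su\}\,d\nu(s),$$
with $\alpha,\beta\ge0$ and a positive measure $\nu$. Replacing $\min\{1,su\}$ by $su/(1+su)$ gives a function $\tilde\psi$ with $\psi/2\le\tilde\psi\le2\psi$. Now
$$\langle f,sA^{-2}(1+sA^{-2})^{-1}f\rangle=\min_g\{\|f-g\|^2+s\|A^{-1}g\|^2\}.$$
Taking $Qg$ as a competitor shows that the same expression for $Qf$ and $B$ is at most $c^2$ times this one. Adding the terms with $\alpha,\beta$ and integrating in $s$ gives
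$$\langle Qf,\tilde\psi(B^{-2})Qf\rangle\le c^2\langle f,\tilde\psi(A^{-2})f\rangle .$$
Therefore $\|\phi(B)^{-1}Qf\|^2\le4c^2\|\phi(A)^{-1}f\|^2$. □

Consider the feature maps $x\mapsto K_{j,x}\in\mathcal H_j$ for all $j$, and $x\mapsto(K_{1,x},-K_{j,x})\in\mathcal H_1\oplus\mathcal H_j$ for $j\ge2$. For each such map $\Phi$, let $T$ be the mean of $\Phi\otimes\Phi$ under $\rho_X$, and let $\hat T$ be its average over $\mathbf u$. Let $\Gamma$ be the event that, for all these maps,
$$\tfrac12(T+\tau)\preceq\hat T+\tau\preceq2(T+\tau). \tag{7}$$

**Proposition 3.2.** *We have $\operatorname{Prob}(\Gamma)\ge1-16J/n$.*

**Proof.** We use Bernstein's inequality with intrinsic dimension [19, Theorem 7.7.1], which extends to Hilbert spaces as in [13]. Let $Y_a$ be independent, centered, self-adjoint Hilbert–Schmidt operators with $\|Y_a\|\le\ell$ and $\sum_aEY_a^2\preceq\Sigma$. Then for $s\ge\|\Sigma\|^{1/2}+\ell/3$,
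$$\operatorname{Prob}\Big\{\Big\|\sum_aY_a\Big\|\ge s\Big\}\le8\,\frac{\operatorname{tr}\Sigma}{\|\Sigma\|}\exp\Big(-\frac{s^2/2}{\|\Sigma\|+\ell s/3}\Big).$$
Put $\xi_a=(T+\tau)^{-1/2}\Phi(u_a)$ and $Y_a=(\xi_a\otimes\xi_a-E\,\xi_a\otimes\xi_a)/n$. Since $\|\Phi\|^2\le2$, we may take $\ell=2/(n\tau)=1/(20\log n)$, and
$$\sum_aEY_a^2\preceq\ell\,T(T+\tau)^{-1}.$$
Raising the largest eigenvalue of the right side to $\ell$ gives $\Sigma$ with $\|\Sigma\|=\ell$ and $\operatorname{tr}\Sigma/\|\Sigma\|\le1+2/\tau\le n$. For $s=1/2$ the probability is at most $8n\cdot n^{-15/7}\le8/n$. Outside this exceptional event (7) holds. There are fewer than $2J$ feature maps. □

**Proposition 3.3.** *Fix $j$.*

(i) *On $\Gamma$ we have $\|I_jR_j\|\le\sqrt2$ and*
$$\|\phi_j(L_j+\tau)^{-1}I_jR_jv\|_\rho\le2\sqrt2\,\|\phi_j(\hat L_j+\tau)^{-1}v\|_n,\qquad v\in\mathbb R^n.$$

(ii) *For every $f\in\Omega_j$,*
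$$E\big(1_\Gamma\|\phi_j(\hat L_j+\tau)^{-1}\mathbf f\|_n^2\big)\le25,\qquad E\big(1_\Gamma\|f-R_j\mathbf f\|_\rho^2\big)\le25\,\phi_j(\tau)^2 .$$

**Proof.** We drop the index $j$. The operators $I(T+\tau)^{-1/2}$ and $S(\hat T+\tau)^{-1/2}$ are contractions. On $\Gamma$, the operators $I(\hat T+\tau)^{-1/2}$ and $S(T+\tau)^{-1/2}$ have norm at most $\sqrt2$. Hence both
$$IR=I(\hat T+\tau)^{-1}S^*\qquad\text{and}\qquad(L+\tau)^{-1}IR(\hat L+\tau)=I(T+\tau)^{-1}S^*$$
have norm at most $\sqrt2$. Proposition 3.1 gives (i).

For (ii), let $H'$ be the space of square integrable $\mathbb R^n$-valued functions of $\mathbf u$, and let $B$ be multiplication by $\hat L+\tau$. The map $Qf=1_\Gamma\mathbf f$ is a contraction from $\mathscr L^2_{\rho_X}$ to $H'$. If $f=(L+\tau)g$, then $\mathbf f=SI^*g+\tau\mathbf g$ almost surely. Thus
$$B^{-1}Qf=1_\Gamma\big(S(\hat T+\tau)^{-1}I^*g+\tau(\hat L+\tau)^{-1}\mathbf g\big),$$
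and so $\|B^{-1}Q(L+\tau)\|\le1+\sqrt2$. Every $f\in\Omega$ satisfies $\|\phi(L+\tau)^{-1}f\|_\rho\le1$. Proposition 3.1 now gives the first estimate.

For the second, write $f\in\Omega$ as $(L+\tau)g$. Then
$$\|g\|_\rho\le\sup_{t\ge0}\frac{\phi(t)}{t+\tau}\le\frac{\phi(\tau)}\tau,\qquad f-IR\mathbf f=\tau\big(I(\hat T+\tau)^{-1}I^*g+g-IR\mathbf g\big).$$
On $\Gamma$ the root mean square of the last expression is at most $(2+1+\sqrt2)\tau\|g\|_\rho\le5\phi(\tau)$. □

The next proposition is the main step. It turns small eigenvalues of $P$ into directions that the source sets nearly share.

**Proposition 3.4.** *Let $\eta>0$ and $\theta=\Theta(\eta,\tau)\le1/18$. On $\Gamma$, at most $\mathcal D(\eta,9\theta)$ eigenvalues of $P$ are less than or equal to $(6\eta)^{-2}$.*

**Proof.** Let $U$ be the span of the corresponding eigenvectors. Take $v\in U$ and put $h_j=R_jv$. By (3),
$$\phi_j(\tau)\le\theta\eta,\qquad \frac\tau t\le\theta^2\Big(1+\frac{\eta^2}{\phi_j(t)^2}\Big)\quad(t\ge\tau).$$
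Apply the second inequality to the eigenvalues of $\hat L_j+\tau$. Since $\langle v,Pv\rangle_n\le\|v\|_n^2/(36\eta^2)$, we obtain
$$\|v-S_jh_j\|_n^2+\tau\|h_j\|_j^2=\tau\langle v,(\hat L_j+\tau)^{-1}v\rangle_n\le2\theta^2\|v\|_n^2. \tag{8}$$

The upper inequality in (7) for $K_1$, together with (8), gives
$$2\|h_1\|_\rho^2\ge\|S_1h_1\|_n^2-\tau\|h_1\|_1^2\ge\big((1-\sqrt2\theta)^2-2\theta^2\big)\|v\|_n^2\ge\tfrac12\|v\|_n^2 .$$
Hence $\|v\|_n\le2\|h_1\|_\rho$, and $V=I_1R_1U$ has the same dimension as $U$.

The lower inequality in (7) for the feature map $(K_{1,x},-K_{j,x})$, together with (8), gives
$$\|h_1-h_j\|_\rho^2\le2\|S_1h_1-S_jh_j\|_n^2+2\tau\|h_1\|_1^2+2\tau\|h_j\|_j^2\le16\theta^2\|v\|_n^2. \tag{9}$$

Now suppose that $\|h_1\|_\rho\le\eta$, so that $\|v\|_n\le2\eta$. By Proposition 3.3(i), $h_j=\phi_j(L_j+\tau)g_j$ with
$$\|g_j\|_\rho\le2\sqrt2\,\frac{\|v\|_n}{6\eta}\le1 .$$
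Subadditivity of $\phi_j$ gives $\|h_j-\phi_j(L_j)g_j\|_\rho\le\phi_j(\tau)\le\theta\eta$. With (9), this yields $\operatorname{dist}(h_1,\Omega_j)\le9\theta\eta$ for every $j$. Therefore $\dim V\le\mathcal D(\eta,9\theta)$. □

The labeled sample is handled by the leave-one-out argument of Forster and Warmuth [7], adapted to the penalty in (6).

**Proposition 3.5.** *Let $W$ be a fixed subspace of $\mathcal H_j$ of dimension at most $k$, and define $f_{\mathbf z}$ by (6) with $W$ in place of $W_k$. Then*
$$E\|f_{\mathbf z}-f_\rho\|_\rho^2\le\operatorname{dist}(f_\rho,W)^2+\frac{2k}{m+1}.$$
*If instead $W=\mathcal H_j$ and the term $(m+1)\lambda\|h\|_j^2$, $\lambda>0$, is added in (6), then*
$$E\|f_{\mathbf z}-f_\rho\|_\rho^2\le\inf_h\{\|h-f_\rho\|_\rho^2+\lambda\|h\|_j^2\}+\frac{2\operatorname{tr}L_j(L_j+\lambda)^{-1}}{m+1}.$$

**Proof.** Put $\lambda=0$ in the first case. Add an independent observation $(x_0,y_0)$. Let $H$ be the matrix that maps the $m+1$ outputs to the fitted values of least squares on $W$ with penalty $(m+1)\lambda\|h\|_j^2$. Put $\ell=H_{00}\ge0$, $w=\sum_{i\ge1}H_{0i}y_i$ and $\hat y=f_{\mathbf z}(x_0)$.

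The stationarity condition of (6) coincides with that of this fit when $y_0$ is replaced by $-\hat y$. Hence $\hat y=w-\ell\hat y$. In terms of the residual $e_0=y_0-w-\ell y_0$, the Cauchy–Schwarz inequality gives
$$(y_0-\hat y)^2=\frac{(e_0+2\ell y_0)^2}{(1+\ell)^2}\le\frac{(1+2\ell)(e_0^2+2\ell y_0^2)}{(1+\ell)^2}\le e_0^2+2\ell .$$
By exchangeability and the minimizing property of the fit,
$$Ee_0^2\le\inf_{h\in W}\{\mathcal E(h)+\lambda\|h\|_j^2\},\qquad E\ell=\frac{E\operatorname{tr}H}{m+1}.$$
In the first case $\operatorname{tr}H\le k$. In the second, concavity of $A\mapsto\operatorname{tr}A(A+\lambda)^{-1}$ gives $E\operatorname{tr}H\le\operatorname{tr}L_j(L_j+\lambda)^{-1}$. Subtracting $\mathcal E(f_\rho)$ completes the proof. □

**Theorem 3.1.** *Assume (1). Let $\eta>0$ satisfy $\theta=\Theta(\eta,\tau)\le1/18$, and let $k\ge\mathcal D(\eta,9\theta)$. Then*
$$E\|f_{\mathbf z,k}-f_\rho\|_\rho^2\le2000J\eta^2+\frac{2k}{m+1}+\frac{16J}{n}.$$

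**Proof.** Let $\mathbf f$ be the vector of values of $f_\rho$, and let $\Pi$ be the orthogonal projection onto $U_k$. On $\Gamma$, Proposition 3.4 gives
$$\|\mathbf f-\Pi\mathbf f\|_n^2\le36\eta^2\langle\mathbf f,P\mathbf f\rangle_n,$$
and Proposition 3.3(i) gives
$$\operatorname{dist}(f_\rho,W_k)\le\|f_\rho-R_1\mathbf f\|_\rho+\sqrt2\,\|\mathbf f-\Pi\mathbf f\|_n .$$
By Proposition 3.3(ii), $E(1_\Gamma\langle\mathbf f,P\mathbf f\rangle_n)\le25J$. Since $\phi_1(\tau)\le\eta/18$, it follows that
$$\big(E\,1_\Gamma\operatorname{dist}(f_\rho,W_k)^2\big)^{1/2}\le\tfrac5{18}\eta+\sqrt{1800J}\,\eta\le43\sqrt J\,\eta .$$
Outside $\Gamma$ the distance is at most one. Apply Proposition 3.2, and then Proposition 3.5 conditionally on $\mathbf u$. □

**Remark 3.1.** If $\phi_j(t)=\sqrt t$ for all $j$, then
$$\langle v,Pv\rangle_n=\sum_j\min_{h\in\mathcal H_j}\{\|h\|_j^2+\tau^{-1}\|v-S_jh\|_n^2\}.$$
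This is a co-regularization penalty as in [16,17], with agreement weight of order $n/\log n$.

### 3.1. Multi-view learning as multi-penalty regularization

Let an input consist of two views in the torus $\mathbb T^d$, and let $K_j$ be a kernel of the Sobolev space $H^a(\mathbb T^d)$, $a>d/2$, applied to the $j$th view. Suppose that the views are $\Phi_1(w,v_1)$ and $\Phi_2(w,v_2)$. Here $w\in\mathbb T^{d_0}$ and $v_1,v_2\in\mathbb T^{d-d_0}$ are independent and uniform, and $\Phi_1,\Phi_2$ are unknown smooth diffeomorphisms. Let $f_\rho$ be a function of $w$ in $H^\gamma(\mathbb T^{d_0})$, with $0<\gamma\le a$.

For $r=\gamma/(2a)$, the range of $L_j^r$ is the interpolation space $H^\gamma$ of the $j$th view, with an equivalent norm [18]. So (1) holds with $\phi_j(t)=ct^r$ for some $c>0$, and $\Theta(\eta,\tau)\le c\tau^r/\eta$.

Let $f$ be within $\eta/4$ of $h_1\in\Omega_1$ and of $\Omega_2$. Then $f$ is within $\eta/2$ of the conditional expectation of $h_1$ given the second view. That function depends only on $w$ and lies in a fixed ball of $H^\gamma(\mathbb T^{d_0})$. The argument for (2) gives $\mathcal D(\eta,1/4)\le C\eta^{-d_0/\gamma}$.

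Theorem 3.1 with $\eta=\max\{m^{-\gamma/(2\gamma+d_0)},36c\tau^r\}$ and a suitable $k$ now yields
$$E\|f_{\mathbf z,k}-f_\rho\|_\rho^2\le C\Big(m^{-\frac{2\gamma}{2\gamma+d_0}}+\Big(\frac{\log n}n\Big)^{\gamma/a}\Big).$$
The constant depends on the kernels, the diffeomorphisms and the Sobolev norm of $f_\rho$. For the Sobolev ball of a single view, the classical rate is $m^{-2\gamma/(2\gamma+d)}$.

## 4. Parameter choice rule

The scheme depends on the index functions, which are usually unknown. Some of the kernels may also be irrelevant. Both difficulties can be removed, because up to a factor two there are only polynomially many index functions that matter.

Let $n\ge m\ge2$. Consider the intervals $[2^i\tau,2^{i+1}\tau)$, $i\ge0$, that meet $[\tau,1+\tau]$. Let $\mathcal S$ be the set of functions that are constant on each of these intervals and obey two rules. The first value is a power of two in $[n^{-3/2},1]$, and each later value equals the preceding one or twice the preceding one. Since $1+1/\tau\le n$, we have $\#\mathcal S\le2n^2$.

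**Algorithm.**

1. Choose a nonempty set of kernels, a function in $\mathcal S$ for each of them, and $k\in\{0,\dots,m\}$.
2. For every such choice, compute (5) and (6) from $\mathbf u$ and the first $\lfloor m/2\rfloor$ labeled points. The chosen kernel with the smallest index takes the role of $K_1$.
3. Truncate these estimators to $[-1,1]$. Return the one, $\hat f$, with the least squared error on the remaining labeled points.

**Theorem 4.1.** *Let $n\ge m\ge2$. Let $\Lambda\subset\{1,\dots,J\}$ be nonempty, and let $\phi_j$, $j\in\Lambda$, be any index functions with $f_\rho\in\Omega_j$. Define $\mathcal D_\Lambda$ and $\Theta_\Lambda$ using these source sets only. For every $\eta>0$ with $\theta=\Theta_\Lambda(\eta,\tau)\le1/18$,*
$$E\|\hat f-f_\rho\|_\rho^2\le C\Big(J\eta^2+\frac{\mathcal D_\Lambda(\eta,9\theta)+J\log n}{m}\Big),$$
*where $C$ is an absolute constant.*

**Proof.** There are $N\le(m+1)(2n^2+1)^J$ candidates. They and the outputs are bounded by one. By the hold-out inequality [9, Theorem 7.1], the expected error of $\hat f$ is at most twice the least expected error of a candidate, plus $C(1+\log N)/m$. Truncation does not increase the error, so it suffices to find one good candidate.

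The candidate with $k=0$ is the zero function. It is good enough if $\eta>1$ or $\mathcal D_\Lambda(\eta,9\theta)>m$. It is also good enough if $\phi_j(1)\le n^{-1/2}$ for some $j\in\Lambda$, since then $\|f_\rho\|_\rho^2\le1/n$.

In the remaining case, for every $j\in\Lambda$,
$$n^{-3/2}\le\min\{\tau,1\}\phi_j(1)\le\phi_j(\tau)\le\theta\eta\le1 .$$
Round each value $\phi_j(2^i\tau)$ up to a power of two. Since $\phi_j(t)\le\phi_j(2t)\le2\phi_j(t)$, this defines $\tilde\phi_j\in\mathcal S$ with $\phi_j/2\le\tilde\phi_j\le2\phi_j$. The corresponding matrix satisfies $P/4\preceq\tilde P\preceq4P$.

The proof of Theorem 3.1 uses $P$ only through a lower bound on its $(k+1)$st eigenvalue and an upper bound on $\langle\mathbf f,P\mathbf f\rangle_n$. Each changes by at most a factor four for $\tilde P$. Hence the candidate with these $\tilde\phi_j$ and $k=\mathcal D_\Lambda(\eta,9\theta)$ has the required error. □

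## 5. Minimax rates

We use Assouad's argument [20] in the following form. Let $f_\omega=a\sum_{i=1}^k\omega_ie_i$, $\omega\in\{\pm1\}^k$, be the regression functions of measures $\rho_\omega$. Suppose that the marginals agree on the supports of the $e_i$ and make them orthonormal. Suppose also that changing one sign leaves a Hellinger affinity of at least $1/4$ between the laws of the data. Then every estimator satisfies
$$\max_\omega E\|\hat f-f_\omega\|_{\rho_\omega}^2\ge ka^2/32. \tag{10}$$
Indeed, two such laws have common mass at least $1/32$. Each coefficient is therefore estimated with average squared error at least $a^2/32$, and Bessel's inequality gives (10).

The next theorem shows that source sets separated by an angle of order $\Theta(\eta,1/n)$ can be of no joint use, even if their intersection is one-dimensional.

**Theorem 5.1.** *Let $J\ge2$, $n\ge m$ and $\phi_j(0)=0$ for all $j$. Let $0<\eta\le1$ and $k\ge1$. Suppose that $\phi_j(\lambda_j)=\eta$ for some $\lambda_j\le1/(4k)$, $j=1,\dots,J$. Put $\theta=\Theta(\eta,1/n)$. There are a finite set $X$, kernels with $K_j(x,x)\le1$, and measures $\rho_\omega$ satisfying (1), with the following properties.*

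(i) *Under each $\rho_\omega$, the operator $L_j$ has rank at most $2k$ and norm at most $2\lambda_j$.*

(ii) *Under each $\rho_\omega$, we have $\mathcal D(\eta',\theta')\le k$ for all arguments, $\mathcal D(\eta',\theta')=0$ if $\eta'>2\eta$, and $\mathcal D(\eta',\theta')\le1$ if $\theta'\le\theta/16$.*

(iii) *Every estimator has expected squared error at least $\frac1{128}\min\{\eta^2,k/m\}$ under some $\rho_\omega$.*

*For estimators that use the inputs only through $K_{j,x}$, for one fixed $j$, the same holds with $\theta=1$ and any $n$.*

**Proof.** Relabel the kernels so that the maximum in (3) is attained at $j=J$. Put $\sigma=\min\{1/n,\lambda_J\}$. By continuity there is $t\in[\sigma,\lambda_J]$ with
$$\theta=\beta\sqrt{\sigma/t},\qquad\beta=\phi_J(t)/\eta\le1 .$$

*The marginals.* Let $X$ consist of a point $o$, points $a_i$ and $a_i'$ for $i\le k$, and triples $(i,l,\epsilon)$ with $i,l\le k$ and $\epsilon=\pm1$. For $\omega\in\{\pm1\}^k$, give mass $1/(4k)$ to each $a_i$ and each $a_i'$. Give mass $\sigma/(8k)$ to each triple $(i,l,\omega_i\omega_l)$, and mass zero to the other triples. The triples have total mass $k\sigma/8\le1/32$. The remaining mass goes to $o$.

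For $c\in\mathbb R^k$, with Euclidean norm $|c|$, define
$$Fc=2\sqrt k\sum_ic_i1_{a_i},\qquad F'c=2\sqrt k\sum_ic_i1_{a'_i},\qquad (Gc)(i,l,\epsilon)=\frac{c_i-\epsilon c_l}2,$$
where $Gc$ vanishes outside the triples. The three maps have orthogonal ranges in $\mathscr L^2_{\rho_X}$. The maps $F$, $F'$ and $F_0=(F+\beta F')/\sqrt{1+\beta^2}$ are isometries. If $c^\perp$ is the component of $c$ orthogonal to $\omega$, then
$$\|Gc\|_\rho^2=\frac{\sigma}{32k}\sum_{i,l}(c_i-\omega_i\omega_lc_l)^2=\frac\sigma{16}|c^\perp|^2. \tag{11}$$

*The kernels.* For $j<J$, let $\mathcal H_j$ consist of the functions $\sqrt{\lambda_j}F_0c$, with norm $|c|$. Let $\mathcal H_J$ consist of the functions
$$\sqrt{\lambda_J}\,Fc+\sqrt t\,F'c'+Gc',$$
with squared norm $|c|^2+|c'|^2$. These spaces do not depend on $\omega$. Their kernels are bounded by one, because $4k\lambda_j\le1$.

For $j<J$, the only nonzero eigenvalue of $L_j$ is $\lambda_j$, and $\Omega_j$ is the ball of radius $\eta$ in $F_0\mathbb R^k$. By (11), the nonzero eigenvalues of $L_J$ are $\lambda_J$ on $F\mathbb R^k$, $t$ on the span of $F'\omega$, and $t+\sigma/16$ with multiplicity $k-1$. This proves (i).

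*The outputs.* Put
$$\eta_1=\tfrac12\min\{\eta,\sqrt{k/m}\},\qquad f_\omega=\eta_1F_0\omega/\sqrt k .$$
Then $|f_\omega|\le2\eta_1\le1$. Let $y=\pm1$ have conditional mean $f_\omega$. Clearly $f_\omega\in\Omega_j$ for $j<J$. Moreover $f_\omega=\phi_J(L_J)g$ with
$$g=\frac{\eta_1(F\omega+F'\omega)}{\eta\sqrt{k(1+\beta^2)}},\qquad\|g\|_\rho\le1 .$$
So (1) holds.

*Proof of (ii).* The first two claims follow from (2) with $j=1$. For the third, suppose that a subspace $V$ of dimension two satisfies Definition 2.2 with $\theta'\le\theta/16$. Choose a unit vector $f\in V$ orthogonal to $F_0\omega$. It is within $\theta'$ of $F_0\mathbb R^k$ and of the range of $L_J$.

The projection of $f$ onto $F_0\mathbb R^k$ is $F_0c$, where $c\perp\omega$ and $|c|^2\ge3/4$. Its distance from the range of $L_J$ is at most $2\theta'\le\theta/8$. By (11), however, the square of this distance equals
$$\min_{c'}\Big\{\Big|\frac{\beta c}{\sqrt{1+\beta^2}}-\sqrt t\,c'\Big|^2+\frac\sigma{16}|c'^\perp|^2\Big\}=\frac{\beta^2|c|^2}{1+\beta^2}\cdot\frac{\sigma}{16t+\sigma}\ge\frac{3\theta^2}{136}>\frac{\theta^2}{64}.$$
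This is a contradiction.

*Proof of (iii).* Changing $\omega_i$ moves mass at most $\sigma/4$ among the triples. It also changes the sign of $f_\omega$ at $a_i$ and $a_i'$. The laws on $\{\pm1\}$ with means $f$ and $-f$ have affinity $\sqrt{1-f^2}\ge1-f^2$.

Hence the affinity is at least $1-\sigma/4$ for one unlabeled observation, and at least $1-\sigma/4-\eta_1^2/k$ for one labeled observation. For all the data it is at least
$$1-\frac{(n+m)\sigma}4-\frac{m\eta_1^2}k\ge\frac14 .$$
Now (10) gives the lower bound $\eta_1^2/32$.

Finally, consider estimators based on one kernel. Relabel so that this kernel is not $K_J$, and take $\sigma=t=\lambda_J$. This corresponds to $\beta=\theta=1$. Such an estimator cannot distinguish the triples from $o$. The affinity of its observations is therefore at least $1-m\eta_1^2/k\ge3/4$, whatever $n$ is. □

**Remark 5.1.** Let $\Psi(\eta,\theta)\ge1$ be nonincreasing in $\eta$ and nondecreasing in $\theta$, and consider all problems with $\mathcal D\le\Psi$. Under its hypothesis on the resolution, Theorem 3.1 bounds the error in terms of $\Psi(\eta,9\Theta(\eta,\tau))$. The problems of Theorem 5.1 belong to this class whenever
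$$k\le\Psi\big(2\eta,\Theta(\eta,1/n)/16\big).$$
The additional condition $k\le1/(4\lambda_j)$ is natural. If $\lambda_j$ is the least solution of $\phi_j(\lambda_j)=\eta$, then (2) and $\operatorname{tr}L_j\le1$ give $\mathcal D(2\eta,\theta)\le1/\lambda_j$ for every problem.

We now specialize to Hölder source conditions. Fix $J\ge2$, $r_j\in(0,1]$ and $b_j>1$, and put
$$p=\min_j\frac1{r_jb_j},\qquad s_j=\min\{r_j,1/2\}.$$
Fix also $0\le p_0\le p$ and $q>0$. Let $\mathcal P$ be the set of measures $\rho$ that satisfy (1) with $\phi_j(t)=t^{r_j}$, together with
$$\mu_{j,i}\le i^{-b_j},\qquad\mathcal D(\eta,\theta)\le\eta^{-p_0}+\eta^{-p}\theta^q\quad(0<\eta\le1,\ 0\le\theta\le1/2). \tag{12}$$
By (2), the eigenvalue bounds alone give $\mathcal D(\eta,\theta)\le(2/\eta)^p$. The second condition in (12) says that, outside a part of dimension $\eta^{-p_0}$, only a fraction of order $\theta^q$ of these directions is shared up to the angle $\theta$. Define
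$$\mathcal R(m,n)=\sup_{X,K_1,\dots,K_J}\ \inf_{\hat f}\ \sup_{\rho\in\mathcal P}E\|\hat f-f_\rho\|_\rho^2$$
and
$$\varepsilon(m,\nu)=m^{-\frac2{2+p_0}}+\min\Big\{m^{-\frac2{2+p}},\ \max_j\,(m\nu^{qs_j})^{-\frac2{2+p+qs_j/r_j}}\Big\}.$$

**Theorem 5.2.** *There are $c,C>0$, depending only on $J,r_j,b_j,p_0,q$, such that for all $n\ge m\ge2$,*
$$c\,\varepsilon(m,n)\le\mathcal R(m,n)\le C\,\varepsilon(m,n/\log n).$$
*If the infimum is restricted to estimators that use the inputs only through $K_{j,x}$ for one fixed $j$, the resulting quantity is at least $c\,m^{-2/(2+p)}$ for every $n$.*

**Proof.** Put $\eta_0=m^{-1/(2+p_0)}$. For $\nu>0$, let $\eta_*\le1$ be the solution of
$$m\eta_*^2=\eta_*^{-p}\,\Theta(\eta_*,1/\nu)^q .$$
By (4), $\varepsilon(m,\nu)=\eta_0^2+\eta_*^2$.

*Upper bound.* Take $\nu=1/\tau$. The factor $40$ in $\tau$ affects only the constant. Suppose first that $\Theta(\eta_*,\tau)<1$, and put $\eta=324\max\{\eta_0,\eta_*\}$. Since $s_j/r_j\ge1/2$, formula (4) gives
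$$\theta=\Theta(\eta,\tau)\le\Theta(\eta_*,\tau)/18 .$$
By (12) and monotonicity, $\mathcal D(\eta,9\theta)\le m(\eta_0^2+\eta_*^2)$. Apply Theorem 3.1 with $k$ equal to the integer part of this bound, and note that $1/n\le\eta_0^2$.

Suppose next that $\Theta(\eta_*,\tau)=1$, so that $\eta_*=m^{-1/(2+p)}$. We use only a kernel with $1/(r_jb_j)=p$, and put $\lambda=\eta_*^{1/r_j}$. If $r_j\le1/2$, then
$$\inf_h\{\|h-f_\rho\|_\rho^2+\lambda\|h\|_j^2\}\le\sup_{t\ge0}\frac{\lambda t^{2r_j}}{t+\lambda}\le\eta_*^2,\qquad\operatorname{tr}L_j(L_j+\lambda)^{-1}\le C\lambda^{-1/b_j}=Cm\eta_*^2 .$$
The second part of Proposition 3.5 gives the claim.

If $r_j>1/2$, then $\lambda\ge n^{-1/(2r_j)}\ge c\tau$. For a sufficiently large constant $A\ge2$, the resolution of this kernel alone at $\eta=A\eta_*$ is at most $1/18$. Theorem 3.1 with $J=1$ and $k=\lfloor(2/\eta)^p\rfloor$ gives the claim.

*Lower bound.* Take $\nu=n$, and put
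$$\bar\eta=\max\{\eta_0,\eta_*\},\qquad k=\lfloor m\bar\eta^2\rfloor\ge1,\qquad\eta=a\bar\eta,\qquad\theta=\Theta(\eta,1/n).$$
For a sufficiently small constant $a\le1/2$, the definitions of $\eta_0$ and $\eta_*$ give
$$k\le\tfrac14\eta^{-p},\qquad k\le(2\eta)^{-p_0}+(2\eta)^{-p}(\theta/16)^q .$$
The first inequality implies that $\lambda_j=\eta^{1/r_j}$ satisfies $2\lambda_j\le(2k)^{-b_j}\le1/(2k)$. So Theorem 5.1 applies, and its part (i) gives the eigenvalue bounds in (12). Its part (ii) and the second inequality give the other condition in (12). Part (iii) then gives $\mathcal R(m,n)\ge c\bar\eta^2$.

For estimators based on one kernel, repeat this argument with $\theta=1$ and $\bar\eta=m^{-1/(2+p)}$. □

**Corollary 5.1.** *Suppose that $r_j>1/2$, and identify $f_\rho$ with its representative of least norm in $\mathcal H_j$. For $n\ge m\ge2$, the minimax risk over $\mathcal P$ for the loss $\|\hat f-f_\rho\|_j^2$, defined as above, lies between*
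$$c\,\varepsilon(m,n)^{1-\frac1{2r_j}}\qquad\text{and}\qquad C\,\varepsilon(m,n/\log n)^{1-\frac1{2r_j}} .$$

**Proof.** In the problems used for the lower bound, $\|h\|_j^2\ge\|h\|_\rho^2/(2\lambda_j)$ with $\lambda_j=\eta^{1/r_j}$. This gives the first estimate.

For the second we may assume $m\ge4$. Put $\varepsilon=\varepsilon(m,n/\log n)$. From half of each sample, construct $\hat f$ with $E\|\hat f-f_\rho\|_\rho^2\le C\varepsilon$. Define $S_j$, $\hat T_j$, $\tau$ and $\Gamma$ from the other half of the unlabeled inputs. Put
$$h=(\hat T_j+\lambda)^{-1}S_j^*\hat{\mathbf f},\qquad\lambda=\max\{\tau,\varepsilon^{1/(2r_j)}\}.$$
Since $\varepsilon\ge1/n$, we have $\lambda\le C\varepsilon^{1/(2r_j)}$. Now
$$h-f_\rho=(\hat T_j+\lambda)^{-1}S_j^*(\hat{\mathbf f}-S_jf_\rho)-\lambda(\hat T_j+\lambda)^{-1}f_\rho .$$
The first term has expected squared norm at most $C\varepsilon/\lambda$.

For the second term, write $f_\rho=T_j^{r_j-1/2}g$ with $\|g\|_j\le1$. On $\Gamma$ we have $T_j\preceq2(\hat T_j+\lambda)$. By the Löwner–Heinz inequality, the squared norm of this term is then at most $(2\lambda)^{2r_j-1}$. Outside $\Gamma$ it is at most one. Proposition 3.2 completes the proof. □

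**Remark 5.2.** Suppose that $p_0<p$ and $r_j(2+p)>1$ for all $j$. The latter holds whenever all $r_j\ge1/2$. Then $\varepsilon(m,m/\log m)$ is smaller than $m^{-2/(2+p)}$ by a power of $m$. The case $n=m$ needs no additional data, since one may ignore half of the labels and pay a constant factor.

For example, let $r_j=1/2$, $b_j=2$, $p_0=0$ and $q=1$. In the worst case, a method based on one kernel has error at least of order $m^{-2/3}$. Up to logarithms, the minimax rate is $m^{-1}+m^{-1/2}n^{-1/4}$. It equals $m^{-3/4}$ for $n=m$ and reaches $m^{-1}$ at $n=m^2$.

The preceding lower bounds concern the worst case over kernels and marginals. With enough unlabeled inputs, the scheme is also optimal for each individual marginal.

**Proposition 5.1.** *Fix the kernels and $\rho_X$. Suppose that $\phi_j(0)=0$ for all $j$, and that the functions in $\bigcap_j\Omega_j$ are bounded by $1/2$ almost everywhere. Let $\mathcal R_m$ be the minimax risk under (1) for a learner who knows $\rho_X$. For every $m$ there is $k$ such that*
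$$\limsup_{n\to\infty}\ \sup_\rho E\|f_{\mathbf z,k}-f_\rho\|_\rho^2\le CJ\,\mathcal R_m .$$
*The supremum is over all $\rho$ with this marginal that satisfy (1), and $C$ is an absolute constant.*

**Proof.** If the intersection is $\{0\}$, take $k=0$. Otherwise
$$\bar\eta=\sup\{\eta>0:\ \mathcal D(\eta,0)\ge m\eta^2\}$$
is positive and finite.

Put $\eta=\bar\eta/2$. Choose an orthonormal basis $e_1,\dots,e_d$ of a subspace that realizes $d=\mathcal D(\eta,0)\ge m\eta^2$. Use outputs $\pm1$ with means $f_\omega=\frac{\eta}{2\sqrt d}\sum_i\omega_ie_i$. Two laws on $\{\pm1\}$ with means $f,f'\in[-1/2,1/2]$ have affinity at least $1-(f-f')^2/4$. Changing one sign therefore leaves affinity at least $1-m\eta^2/(4d)\ge3/4$. By (10), $\mathcal R_m\ge\bar\eta^2/512$.

Now put $\eta=2\bar\eta$ and $k=\mathcal D(\eta,0)<m\eta^2$. We claim that $\mathcal D(\eta,\theta)=k$ for small $\theta$. Otherwise there are admissible subspaces of dimension $k+1$ for a sequence $\theta\to0$. Their orthonormal bases approach the compact set $\eta^{-1}\Omega_1$, so a subsequence converges. The limit spans a subspace of dimension $k+1$ whose ball of radius $\eta$ lies in every $\Omega_j$, which is a contradiction.

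Since $\Theta(\eta,\tau)\to0$ as $n\to\infty$, Theorem 3.1 applies with this $k$ for all large $n$ and gives the result. □

**Remark 5.3.** We have not determined whether the factor $\log n$ in Theorem 5.2 can be removed. Source conditions beyond qualification one are not covered, and we have not optimized the dependence on $J$.
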